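# Sharp discretization error bounds for the iterated Golub-Kahan-Tikhonov method applied to motion blur

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error analysis of the iterated Golub-Kahan-Tikhonov method assumes that, for exact data, the solutions of the discretized equations converge. We examine this assumption for uniform linear motion blur with zero boundary conditions, discretized by least-squares projection onto $n\times n$ pixels. It holds for all images if and only if the motion is horizontal, vertical, or diagonal. For every other direction, the worst-case discretization error on the unit ball of $H^s$, $0\le s\le2$, has exact order $n^{1-s}$. For almost every direction, the error for the image of a rectangle with a side parallel to the motion grows exactly like $n^{1/4}$.

Under both parameter choice rules proposed for the method, the computed solutions inherit this growth when the noise and the Krylov approximation error are small enough. We also determine what the best parameters can achieve. For $0<s\le1$, noise level $\delta\le1$, and motion that is not horizontal, vertical, or diagonal, the worst-case error has exact order $(\delta+n^{-s})^{s/(s+1)}$, even if all parameters are chosen with knowledge of the solution.

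## 1 Introduction

Let $\Omega=(0,1)^2$, $\mathcal X=L^2(\Omega)$, and $\mathcal Y=L^2(\mathbb R^2)$, with the elements of $\mathcal X$ extended by zero. For a vector $v=(v_1,v_2)\ne0$, the operator $T\colon\mathcal X\to\mathcal Y$ given by
$$
(Tx)(p)=\int_0^1x(p-tv)\,dt \tag{1}
$$
models the blur caused by a uniform motion. It is bounded and injective, and its inverse is unbounded. We wish to recover the solution $x^\dagger$ of $Tx=y$ from data $y^\delta$ with $\|y-y^\delta\|\le\delta$.

Bianchi, Donatelli, Furchì, and Reichel [3] analyze the iterated Golub-Kahan-Tikhonov (iGKT) method for general linear ill-posed equations. Motion blur is their main example of a problem for which it is preferable to the Arnoldi-based methods of [2, 13]. They discretize by least-squares projection onto a space $\mathcal X_n$, carry out $\ell$ bidiagonalization steps, and apply $i$ Tikhonov iterations with parameter $\alpha$. For fixed $n$, their final estimate [3, Corollary 6] is
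$$
\|x^\dagger-x^{\delta,\ell}_{\alpha,n,i}\|\le f(n)+O(\delta^{2i/(2i+1)}). \tag{2}
$$
The first term comes from a hypothesis on the solution $x_n^\dagger$ of the discretized equation with exact data:
$$
\|x^\dagger-x_n^\dagger\|\le f(n)\to0\qquad\text{as }n\to\infty. \tag{H1}
$$

Natterer [10] proved (H1) for standard spline spaces when $\|Tx\|$ is equivalent to a negative Sobolev norm. As noted in [13], this covers convolutions whose symbols decay like a power of the frequency in all directions. It does not cover (1). Seidman [15] showed that (H1) can fail, and further counterexamples are due to Spies and Temperini [16], Du [5], and Neubauer; see Kindermann [9] for a survey. In the counterexamples known to us, the operator or the subspaces are constructed for the purpose. Regularized projection methods were studied by Plato and Vainikko [12]. Their estimates depend on approximating $T$ in norm by operators of finite rank, which is impossible here because (1) is not compact.

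We determine how far the term $f(n)$ in (2) can be improved for the operator (1) and the space of images with $n\times n$ pixels. Call $v$ *oblique* if its angle with the horizontal axis is not a multiple of $45^\circ$. There are three main results.

1. Hypothesis (H1) holds for every $x^\dagger\in\mathcal X$ exactly when $v$ is not oblique. For oblique $v$, the best possible $f(n)$ on the unit ball of $H^s$ has order $n^{1-s}$ for $0\le s\le2$ (Theorem 4).

2. Let the slope of $v$ satisfy a mild Diophantine condition, as it does at $30^\circ$. If $x^\dagger$ is the indicator function of a rectangle with a side parallel to $v$, then $\|x^\dagger-x_n^\dagger\|$ has exact order $n^{1/4}$ (Theorem 7). Under the parameter choice rules of [3], the iGKT solutions also diverge when the noise and the Krylov approximation error are small enough (Corollary 8).

3. For oblique $v$ and $0<s\le1$, the best choice of $\alpha$, $i$, and $\ell$ improves $n^{1-s}$ to $n^{-s^2/(s+1)}$, and no further (Theorem 9). The best approximation error by pixels is $O(n^{-s})$.

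The cause is aliasing. Stripes parallel to the motion pass through $T$ undamped. A pixel image that samples fine stripes consists mostly of waves with other orientations, which $T$ damps. Fitting the stripes therefore requires large pixel values, and an edge parallel to the motion contains stripes of all frequencies.

Section 2 describes the discretization and the method and constructs the test functions. Section 3 treats the discretization error, Section 4 the parameter choice rules of [3], and Section 5 the optimal parameters. Section 6 concludes. The longer proofs are in the appendix.

## 2 Preliminaries

Norms of functions without a subscript are $L^2$ norms, and
$$
\mathcal B_s=\{x\in\mathcal X:\|x\|_{H^s(\mathbb R^2)}\le1\}.
$$
The constants in $\lesssim$, $\gtrsim$, and $\asymp$ may depend on $v$, on $s$, on the rectangle, and on fixed cutoff functions. They never depend on $n,\delta,\alpha,i$, or $\ell$. The integer $n$ is always assumed to be sufficiently large.

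We write $\langle t\rangle=1+|t|$ and $d(t)=\operatorname{dist}(t,\mathbb Z)$, and we use Peetre's inequality $\langle t+t'\rangle^{-1}\le\langle t'\rangle\langle t\rangle^{-1}$.

Let $K$ be the operator (1) acting on all of $L^2(\mathbb R^2)$, and let $A=K^*K$. With $\partial_v=v\cdot\nabla$, we have
$$
K\partial_vf=f-f(\cdot-v),\qquad K^*\partial_vf=f(\cdot+v)-f. \tag{3}
$$

### 2.1 Discretization

Let $\mathcal X_n\subset\mathcal X$ consist of the functions that are constant on each of the $n^2$ pixels of side $1/n$. These spaces are nested when $n$ runs through the powers of two. Let $P_n$ and $Q_n$ be the orthogonal projectors onto $\mathcal X_n$ and $\mathcal Y_n=T\mathcal X_n$.

As in [3, Section 2.1], the discretized operator is the restriction $T_n\colon\mathcal X_n\to\mathcal Y_n$ of $T$. It is invertible, and we represent it in orthonormal bases. Put
$$
y_n^\delta=Q_ny^\delta,\qquad x_n^\dagger=T_n^{-1}Q_ny,\qquad A_n=T_n^*T_n=P_nA|_{\mathcal X_n}.
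$$
For $u,w\in\mathcal X_n$,
$$
\langle y,Tw\rangle=\langle y-Tu,Tw\rangle+\langle u,A_nw\rangle, \tag{4}
$$
and the first term on the right vanishes for $u=x_n^\dagger$. Our lower bounds come from test functions $w$ for which $A_nw$ is small. This is a quantitative use of the stability criterion of Vainikko and Hämarik [17]; see also [9, Theorem 18].

**Lemma 1.**

(a) For every $f\in H^1(\mathbb R^2)$, there is $z\in\mathcal Y$ with $K^*z=f$ on $\Omega$ and $\|z\|\lesssim\|f\|_{H^1}$.

(b) Every $u\in\mathcal X_n$ satisfies $\|u\|\lesssim n\|Tu\|$. Consequently,
$$
\|x_n^\dagger-u\|\lesssim n\|Q_nT(x^\dagger-u)\|. \tag{5}
$$

(c) Let $v_1v_2\ne0$, $0\le s\le2$, and $x\in\mathcal B_s$. Then $\|x-P_nx\|\lesssim n^{-\min\{s,1\}}$ and $\|T(x-P_nx)\|\lesssim n^{-s}$.

*Proof.* (a) Let $\chi\in C_c^\infty(\mathbb R^2)$ equal one on $\Omega$, and set $z=-\sum_{k=0}^{N-1}(\partial_v(\chi f))(\cdot+kv)$. By (3), $K^*z=\chi f-(\chi f)(\cdot+Nv)$. For a fixed large $N$, this equals $f$ on $\Omega$.

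(b) Apply (a) to $f=u\sin^2(\pi np_1)\sin^2(\pi np_2)$, for which $\|f\|_{H^1}\lesssim n\|u\|$. Then $\|u\|^2=4\langle u,f\rangle=4\langle Tu,z\rangle\lesssim n\|Tu\|\|u\|$.

(c) Let $P$ average over all pixels of the plane, so that $P=P_n$ on $\mathcal X$. The first estimate follows from Poincaré's inequality and interpolation. By interpolation, it suffices for the second to show that $\|K(x-Px)\|\lesssim n^{-2}\|x\|_{H^2}$ on $H^2(\mathbb R^2)$.

Let $\bar p$ be the center of the pixel containing $p$. The Bramble-Hilbert lemma gives
$$
\|x-Px-(p-\bar p)\cdot\nabla x\|\lesssim n^{-2}\|x\|_{H^2}.
$$
The function $S_k=(p_k-\bar p_k)^2/2$ is Lipschitz, depends only on $p_k$, and is bounded by $n^{-2}$. Moreover,
$$
v_k(p_k-\bar p_k)\partial_kx=\partial_v(S_k\partial_kx)-S_k\partial_v\partial_kx .
$$
Now apply (3). ∎

### 2.2 The iterated Golub-Kahan-Tikhonov method

Applying $\ell$ Golub-Kahan steps to $T_n$ with initial vector $y_n^\delta$ gives
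$$
T_nV_\ell=U_{\ell+1}B,\qquad T_n^*U_\ell=V_\ell B_{\ell,\ell}^*, \tag{6}
$$
where $B\in\mathbb R^{(\ell+1)\times\ell}$ is lower bidiagonal and $B_{\ell,\ell}$ consists of its first $\ell$ rows. Since $T_n$ is invertible, the process ends at a step $\ell_*\le n^2$ at which the last row of $B$ vanishes. We then let the last column of $U_{\ell+1}$ be zero. Apart from this, $U_{\ell+1}$ and $V_\ell$ have orthonormal columns.

For $1\le\ell\le\ell_*$, $\alpha>0$, and $i\ge1$, the iGKT solution is
$$
x^{\delta,\ell}_{\alpha,n,i}=V_\ell\, g_{\alpha,i}(B^*B)B^*\mathbf y,\qquad
g_{\alpha,i}(\mu)=\sum_{k=1}^i\frac{\alpha^{k-1}}{(\mu+\alpha)^k}=\frac{1-(1+\mu/\alpha)^{-i}}{\mu},
$$
where $\mathbf y=[\|y_n^\delta\|,0,\dots,0]^*$. If $y_n^\delta=0$, the solution is zero. For $\ell=\ell_*$, the method coincides with iterated Tikhonov regularization of $T_nx=y_n^\delta$.

Let $T_n^{(\ell)}=U_{\ell+1}BV_\ell^*$, let $h_\ell\ge\|T_n-T_n^{(\ell)}\|$, and let $\mathcal R_\ell$ be the orthogonal projector onto the range of $T_n^{(\ell)}$. In [3], the parameter $\alpha$ solves
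$$
\alpha^{2i+1}\big\langle(T_n^{(\ell)}T_n^{(\ell)*}+\alpha I)^{-2i-1}\mathcal R_\ell y_n^\delta,\mathcal R_\ell y_n^\delta\big\rangle=\eta^2. \tag{7}
$$
This equation has a unique positive solution when $0<\eta<\|\mathcal R_\ell y_n^\delta\|$. The *first rule* of [3] takes $\eta=\|x_n^\dagger\|h_\ell+\delta$, and the *second rule* takes $\eta=\delta$. The smallest residual attainable in the Krylov subspace satisfies
$$
\rho_\ell:=\|(I-\mathcal R_\ell)y_n^\delta\|\le\|y_n^\delta-T_n^{(\ell)}x_n^\dagger\|\le\|x_n^\dagger\|h_\ell+\delta. \tag{8}
$$

### 2.3 Sampled stripes

Let $v$ be oblique. After exchanging the coordinates if necessary, $0<|v_1|<|v_2|$. Put
$$
\vartheta=-v_1/v_2,\qquad b=(1,\vartheta),\qquad \tau(\xi)=\xi_2-\vartheta\xi_1=\xi\cdot v/v_2 .
$$
We allow complex-valued functions in the constructions and return to real ones at the end. Let $e_\xi(p)=\exp(2\pi\sqrt{-1}\,\xi\cdot p)$, $\hat f(\xi)=\int f\,\overline{e_\xi}$, and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. The operator $A$ has the symbol
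$$
a(\xi)=\operatorname{sinc}^2(\xi\cdot v)\lesssim\langle\tau(\xi)\rangle^{-2}.
$$
Since $b\cdot v=0$, it commutes with multiplication by $e_{tb}$ for every real $t$.

We use the standard Fourier description of shift-invariant spaces; see [4]. Let $\Phi$ be the Fourier transform of the indicator function of $[0,1)^2$. Then $|\Phi(\zeta)|=|\operatorname{sinc}\zeta_1\operatorname{sinc}\zeta_2|$ and
$$
|\Phi(\zeta)|+|\nabla\Phi(\zeta)|\lesssim\varphi(\zeta):=\langle\zeta_1\rangle^{-1}\langle\zeta_2\rangle^{-1}.
$$
The square integrable pixel functions on the plane are exactly those with $\hat u(\xi)=\Phi(\xi/n)\tilde u(\xi)$, where $\tilde u$ is $n\mathbb Z^2$-periodic and locally square integrable. Since $\sum_{k\in\mathbb Z}\operatorname{sinc}^2(t+k)=1$, two such functions satisfy
$$
\langle w,u\rangle=\int_{[0,n)^2}\tilde w\,\overline{\tilde u},\qquad
\langle Aw,u\rangle=\int_{[0,n)^2}\Lambda\,\tilde w\,\overline{\tilde u}, \tag{9}
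$$
where
$$
\Lambda(\xi)=\sum_{j\in\mathbb Z^2}a(\xi+nj)|\Phi(\xi/n+j)|^2 .
$$

Fix a nonnegative $\psi\in C_c^\infty(\Omega)$ that is not identically zero. For $\lambda\in\mathbb R$, let $w_\lambda\in\mathcal X_n$ agree with $\psi e_{n\lambda b}$ at the lower left corner of each pixel. Poisson's summation formula gives
$$
\tilde w_\lambda(\xi)=\sum_{j\in\mathbb Z^2}\hat\psi\big(\xi-n(\lambda b+j)\big). \tag{10}
$$

**Lemma 2.** Let $\mathcal G\subset\mathbb R$ be finite and let $\sigma>0$. Assume that the points $n(\lambda b+j)$, indexed by $(\lambda,j)\in\mathcal G\times\mathbb Z^2$, have mutual distances at least one. Assume also that $\Lambda(n\lambda b+\xi)\lesssim\sigma^2\langle\xi\rangle^6$ for all $\lambda\in\mathcal G$ and $\xi\in\mathbb R^2$. If $w=\sum_{\lambda\in\mathcal G}c_\lambda w_\lambda$ with $|c_\lambda|=1$, then
$$
\|w\|+\sigma^{-1}\|Tw\|+\sigma^{-2}\|A_nw\|\lesssim|\mathcal G|^{1/2}.
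$$

*Proof.* By the separation and the rapid decay of $\hat\psi$, the function $\sum_{\lambda,j}|\hat\psi(\xi-n(\lambda b+j))|$ is uniformly bounded. Hence it also bounds $|\tilde w(\xi)|^2$ up to a constant. For $k=0,1,2$, periodicity gives
$$
\int_{[0,n)^2}\Lambda^k|\tilde w|^2\lesssim\sum_{\lambda\in\mathcal G}\int_{\mathbb R^2}\Lambda(n\lambda b+\xi)^k|\hat\psi(\xi)|\,d\xi\lesssim\sigma^{2k}|\mathcal G|.
$$
By (9), the three left-hand sides bound $\|w\|^2$, $\|Tw\|^2$, and $\|A_nw\|^2$. ∎

**Lemma 3.** Let $v$ be oblique. There is $C_0\ge1$ such that, whenever $C_0/n\le\sigma\le1/2$, there are real functions $f\in C_c^\infty(\Omega)$ and $w\in\mathcal X_n$ with $\|f\|_{H^s}\lesssim n^s$ for $0\le s\le2$ and
$$
\|w\|\lesssim1,\qquad\|Tw\|\lesssim\sigma,\qquad\|A_nw\|\lesssim\sigma^2,\qquad\langle Tf,Tw\rangle\gtrsim\sigma .
$$

*Proof.* Take $\lambda=1-\sigma$, $f=\psi e_{n\lambda b}$, and $w=w_\lambda$. The bound on $f$ is clear.

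In the series for $\Lambda(n\lambda b+\xi)$, the terms with $j_1\ne-1$ sum to at most
$$
1-\operatorname{sinc}^2(\xi_1/n-\sigma)\lesssim\sigma^2\langle\xi\rangle^2.
$$
If $j_1=-1$, then $|\tau(j)|\ge d(\vartheta)>0$, so $a(\xi+nj)\lesssim n^{-2}\langle\xi\rangle^2$. Thus Lemma 2 applies with $\mathcal G=\{\lambda\}$ and gives the three bounds on $w$.

Since $Af=(A\psi)e_{n\lambda b}$, integration over the individual pixels yields
$$
\langle Af,w\rangle=\overline{\Phi(\lambda b)}\,\|T\psi\|^2+O(1/n).
$$
Here $|\Phi(\lambda b)|\ge\operatorname{sinc}(1-\sigma)\operatorname{sinc}\vartheta\gtrsim\sigma$. Therefore $|\langle Tf,Tw\rangle|\gtrsim\sigma$ if $C_0$ is large. Finally, replace each of $f$ and $w$ by a suitable one of its real and imaginary parts, changing a sign if necessary. ∎

## 3 The discretization error

### 3.1 Dependence on the direction and the smoothness

**Theorem 4.**

(a) If $v$ is not oblique, then $\|x^\dagger-x_n^\dagger\|\lesssim\|x^\dagger-P_nx^\dagger\|$ for every $x^\dagger\in\mathcal X$. In particular, (H1) holds.

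(b) If $v$ is oblique and $0\le s\le2$, then
$$
\sup_{x^\dagger\in\mathcal B_s}\|x^\dagger-x_n^\dagger\|\asymp n^{1-s}.
$$
Moreover, $x_n^\dagger\to x^\dagger$ for every $x^\dagger\in\mathcal B_s$ if and only if $s\ge1$.

*Proof.* Part (a) is proved in Appendix A.4. The upper bound in (b) follows from (5) with $u=P_nx^\dagger$ and Lemma 1(c).

For the lower bound, apply Lemma 3 with $\sigma=C_0/n$. Let $x^\dagger=cn^{-s}f$, with a constant $c>0$ such that $x^\dagger\in\mathcal B_s$. By (4),
$$
\|x_n^\dagger\|\ge\frac{\langle Tx^\dagger,Tw\rangle}{\|A_nw\|}\gtrsim n^{1-s},
$$
whereas $\|x^\dagger\|\lesssim n^{-s}$.

For $s<1$, the uniform boundedness principle gives an $x^\dagger\in\mathcal B_s$ whose errors are unbounded, also along the powers of two. For $s\ge1$, convergence follows from the uniform bound on $\mathcal B_1$, the convergence on $\mathcal B_2$, and the density of $C_c^\infty(\Omega)$ in $\mathcal X\cap H^1(\mathbb R^2)$. ∎

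### 3.2 The image of a rectangle

We now exhibit an explicit image for which (H1) fails.

**Assumptions 1.** The vector $v$ is oblique, and there is $c>0$ such that
$$
d(q\vartheta)\ge c\,q^{-3/2},\qquad q=1,2,\dots. \tag{D}
$$
The solution $x^\dagger$ is the indicator function of a nondegenerate closed rectangle contained in $\Omega$, with a side parallel to $v$.

Condition (D) holds for almost every $\vartheta$ by the Borel-Cantelli lemma. It holds for every algebraic irrational $\vartheta$, because Roth's theorem [14] gives such a bound with any exponent greater than one in place of $3/2$. The tangent of a rational multiple of $\pi$ is algebraic, and it is rational only if it equals $0$ or $\pm1$; see [11]. Hence (D) holds for every whole number of degrees that is not a multiple of $45$.

The next two propositions are proved in Appendices A.2 and A.3.

**Proposition 5.** Let Assumptions 1 hold and let $n^{-3/4}\le\varepsilon\le n^{-2/3}$. There is $w\in\mathcal X_n$ with
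$$
\langle y,Tw\rangle=1,\qquad\|Tw\|\le\frac1{6\varepsilon},\qquad\|A_nw\|\lesssim n^2\varepsilon^3 .
$$

**Proposition 6.** Under Assumptions 1, there is $u\in\mathcal X_n$ with $\|u\|\lesssim n^{1/4}$ and $\|Tu-y\|\lesssim n^{-3/4}$.

**Theorem 7.** Under Assumptions 1,
$$
\|x^\dagger-x_n^\dagger\|\asymp n^{1/4}.
$$

*Proof.* Proposition 5 with $\varepsilon=n^{-3/4}$ and (4) give $1\le\|x_n^\dagger\|\|A_nw\|\lesssim n^{-1/4}\|x_n^\dagger\|$. Proposition 6 and (5) give $\|x_n^\dagger\|\lesssim n^{1/4}$. Since $\|x^\dagger\|\le1$, the result follows. ∎

The divergence occurs although the condition number of $T_n$ is only $O(n)$, by Lemma 1(b).

## 4 The a posteriori parameter choice rules

Theorem 7 shows that the right-hand side of (2) is large. The next result shows that the actual error is large as well.

**Corollary 8.** Let Assumptions 1 hold and let $i\ge1$ be arbitrary.

(a) Let $n^{-3/4}\le\varepsilon\le n^{-2/3}$ and $\rho_\ell\le\varepsilon$. If $\alpha$ solves (7) with $\delta\le\eta\le\varepsilon$, then
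$$
\|x^{\delta,\ell}_{\alpha,n,i}\|\gtrsim n^{-2}\varepsilon^{-3}.
$$
In particular, under either rule the error tends to infinity if $\|x_n^\dagger\|h_\ell+\delta=o(n^{-2/3})$. It is $\gtrsim n^{1/4}$ if $\|x_n^\dagger\|h_\ell+\delta\le n^{-3/4}$.

(b) For every $\delta>0$ there are data $y^\delta$, depending on $n$, with $\|y-y^\delta\|=\delta$ and the following property. Whenever $\rho_\ell\le n^{-3/4}$, the second rule has a solution $\alpha$, and
$$
\|x^\dagger-x^{\delta,\ell}_{\alpha,n,i}\|\gtrsim n^{1/4}.
$$

*Proof.* Let $\alpha$ solve (7), and consider the next iterate $u=x^{\delta,\ell}_{\alpha,n,i+1}$. We have $g_{\alpha,i+1}\le2g_{\alpha,i}$ and
$$
\mathcal R_\ell y_n^\delta-Tu=\alpha^{i+1}(T_n^{(\ell)}T_n^{(\ell)*}+\alpha I)^{-i-1}\mathcal R_\ell y_n^\delta .
$$
Comparison with (7) gives
$$
\|u\|\le2\|x^{\delta,\ell}_{\alpha,n,i}\|,\qquad\|y_n^\delta-Tu\|\le\eta+\rho_\ell. \tag{11}
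$$

(a) With $w$ from Proposition 5, we obtain $\langle y-Tu,Tw\rangle\le(\delta+\eta+\rho_\ell)\|Tw\|\le1/2$. Then (4) gives $\|u\|\|A_nw\|\ge1/2$, which proves the bound. The particular cases follow from (8) with $\varepsilon=\max\{n^{-3/4},\|x_n^\dagger\|h_\ell+\delta\}$.

(b) Take $w$ for $\varepsilon=n^{-3/4}$ and set $y^\delta=y+\delta\,Tw/\|Tw\|$. Then $\|y_n^\delta\|\ge\delta+1/\|Tw\|\ge\delta+6\varepsilon$. Hence $\|\mathcal R_\ell y_n^\delta\|>\delta$, and (7) is solvable. By (11),
$$
\langle y-Tu,Tw\rangle=\langle y_n^\delta-Tu,Tw\rangle-\delta\|Tw\|\le\rho_\ell\|Tw\|\le1/6 .
$$
We conclude as in (a). ∎

**Remark 1.** For bounded $\delta$, Lemma 1(b) and the usual Chebyshev bound for the conjugate gradient method show that $\rho_\ell\le n^{-3/4}$ after $O(n\log n)$ steps. Thus the second rule already fails in Krylov subspaces of dimension far below $n^2$.

## 5 An optimal parameter choice

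We now allow $\alpha$, $i$, and $\ell$ to be chosen with knowledge of $x^\dagger$. The resulting worst-case error is
$$
\mathcal E_s(n,\delta)=\sup_{x^\dagger\in\mathcal B_s}\ \sup_{\|y-y^\delta\|\le\delta}\ \inf_{\alpha,i,\ell}\ \|x^\dagger-x^{\delta,\ell}_{\alpha,n,i}\|.
$$
The infimum covers iterated Tikhonov regularization without reduction ($\ell=\ell_*$) and all LSQR iterates ($\alpha\to0$).

**Theorem 9.** Let $v$ be oblique, $0<s\le1$, and $0\le\delta\le1$. Then
$$
\mathcal E_s(n,\delta)\asymp(\delta+n^{-s})^{s/(s+1)}.
$$
This order is attained by $i=1$, $\ell=\ell_*$, and $\alpha=(\delta+n^{-s})^{2/(s+1)}$.

The iGKT solution depends nonlinearly on the data, so the lower bound needs a substitute for the usual filter argument. The following lemma provides one. Its proof combines the collinearity of shifted Krylov residuals, used for Tikhonov regularization by Frommer and Maass [6], with a sign argument familiar from Gauss quadrature [7].

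**Lemma 10.** Let $u=x^{\delta,\ell}_{\alpha,n,i}$ and $\beta>0$. At least one of the following statements holds.

(I) $\langle y_n^\delta,Tw\rangle\le9\|u\|(\|A_nw\|+\beta\|w\|)$ for all $w\in\mathcal X_n$.

(II) $u=T_n^*z$ for some $z\in\mathcal Y_n$ with $\|z\|\le\|y_n^\delta\|/\beta$.

*Proof.* We may assume that $y_n^\delta\ne0$. Let $\theta_1,\dots,\theta_\ell$ be the eigenvalues of $B^*B$, which are positive and distinct. Put
$$
g=g_{\alpha,i},\qquad t=\sum_j\theta_j^{-1},\qquad\Pi(\mu)=\prod_j(1-\mu/\theta_j).
$$

*Case 1: $\min\{i/\alpha,t\}\le1/\beta$.* Let $r$ be the polynomial of degree less than $\ell$ that interpolates $g$ at the $\theta_j$. Since $BB^*$ is tridiagonal, the last entry of $r(BB^*)\mathbf y$ vanishes. By (6), the vector $z=U_{\ell+1}r(BB^*)\mathbf y$ satisfies $T_n^*z=u$.

The spectrum of $BB^*$ is $\{0,\theta_1,\dots,\theta_\ell\}$, and $0\le g(\theta_j)\le\min\{i/\alpha,t\}$. To obtain (II), it remains to prove the same bounds for $r(0)$.

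The function $g$ is completely monotone on $(-\alpha,\infty)$, so its divided differences of order $k$ have sign $(-1)^k$. Hence all terms in Newton's formula for $r(0)$ are nonnegative, and so is the remainder $g(0)-r(0)$. This gives $0\le r(0)\le i/\alpha$.

The function $1/\mu-g(\mu)=\mu^{-1}(1+\mu/\alpha)^{-i}$ is completely monotone on $(0,\infty)$. Its interpolant is $(1-\Pi(\mu))/\mu-r(\mu)$, so Newton's formula gives $t-r(0)\ge0$.

*Case 2: $i/\alpha>1/\beta$ and $t>1/\beta$.* For $\gamma\ge\beta$, let $u_\gamma=V_\ell(B^*B+\gamma I)^{-1}B^*\mathbf y$. Bernoulli's inequality gives $g(\mu)\ge(\mu+\alpha/i)^{-1}$, so $\|u_\gamma\|\le\|u\|$.

By (6), $V_\ell r(B^*B)B^*\mathbf y=r(A_n)T_n^*y_n^\delta$ for every polynomial $r$ of degree less than $\ell$. Taking $r(\mu)=(1-\Pi(\mu)/\Pi(-\gamma))/(\mu+\gamma)$, we obtain
$$
T_n^*y_n^\delta-(A_n+\gamma I)u_\gamma=\Pi(A_n)T_n^*y_n^\delta/\Pi(-\gamma).
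$$
With $\kappa=\Pi(-\beta)/\Pi(-2\beta)$, it follows that
$$
(1-\kappa)T_n^*y_n^\delta=(A_n+2\beta I)u_{2\beta}-\kappa(A_n+\beta I)u_\beta .
$$
Furthermore,
$$
\frac1\kappa=\prod_j\Big(1+\frac{\beta}{\theta_j+\beta}\Big)\ge1+\frac{\beta t}{1+\beta t}\ge\frac32 .
$$
Taking the inner product with $w$ proves (I). ∎

*Proof of Theorem 9.* We begin with the upper bound. The stated parameters give $u=(A_n+\alpha I)^{-1}T_n^*y_n^\delta$, and
$$
P_nx^\dagger-u=\alpha(A_n+\alpha I)^{-1}P_nx^\dagger+(A_n+\alpha I)^{-1}T_n^*(T_nP_nx^\dagger-y_n^\delta).
$$
Let $f$ be the part of $x^\dagger$ with frequencies $|\xi|\le\alpha^{-1/2}$. Then $\|x^\dagger-f\|\lesssim\alpha^{s/2}$. By Lemma 1(a), $P_nf=T_n^*Q_nz$ with $\|z\|\lesssim\alpha^{(s-1)/2}$. The bound $\|(A_n+\alpha I)^{-1}T_n^*\|\le\alpha^{-1/2}$ and Lemma 1(c) now give
$$
\|x^\dagger-u\|\lesssim n^{-s}+\alpha^{s/2}+\alpha^{-1/2}(\delta+n^{-s})\lesssim(\delta+n^{-s})^{s/(s+1)}.
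$$

For the lower bound, let $\psi_M(p)=\psi(p)\cos(2\pi Mv\cdot p)$ with $M\ge1$. We have $\|\psi_M\|\asymp1$ and $\|\psi_M\|_{H^r}\lesssim M^r$ for $0\le r\le2$. By (3), $\|T\psi_M\|\lesssim1/M$.

If $\delta>0$, take $M=\delta^{-1/(s+1)}$ and let $x^\dagger$ be a small constant multiple of $M^{-s}\psi_M$. Then $y^\delta=0$ is admissible, so $\mathcal E_s(n,\delta)\gtrsim\delta^{s/(s+1)}$.

It remains to prove, using exact data, that $\mathcal E_s(n,\delta)\gtrsim\sigma^s$ for $\sigma=n^{-s/(s+1)}$. Take $f$ and $w$ from Lemma 3 for this $\sigma$. For a large constant $L$, set
$$
M=L/\sigma,\qquad x^\dagger=M^{-s}\psi_M+L^{-s/2}n^{-s}f .
$$
In the following estimates the constants do not depend on $L$, and $n$ is large in terms of $L$. We have $\|x^\dagger\|_{H^s}\lesssim1$, which suffices because the method is homogeneous in the data. Since $n^{-s}=\sigma^{s+1}$,
$$
\begin{aligned}
\|x^\dagger\|&\lesssim L^{-s}\sigma^s, &\qquad \langle x^\dagger,\psi_M\rangle&\gtrsim L^{-s}\sigma^s,\\
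\|y\|&\lesssim L^{-s/2}\sigma^{s+1}, & \langle y,Tw\rangle&\gtrsim L^{-s/2}\sigma^{s+2}.
\end{aligned}
$$
In the last estimate, the contribution of $\psi_M$ is $O(L^{-s-1}\sigma^{s+2})$ and has been absorbed.

Let $u$ be any iGKT solution, and apply Lemma 10 with $\beta=\sigma^2$. If (I) holds, then $\|u\|\gtrsim L^{-s/2}\sigma^s$. For large $L$ this implies $\|u\|\ge2\|x^\dagger\|$, so $\|x^\dagger-u\|\ge\|u\|/2$.

Suppose that (II) holds. Since $M\le L\sqrt n$, Lemma 1(c) gives $\|TP_n\psi_M\|\lesssim M^{-1}+M^2n^{-2}\lesssim M^{-1}$. Hence
$$
|\langle u,\psi_M\rangle|=|\langle z,TP_n\psi_M\rangle|\lesssim L^{-1-s/2}\sigma^s.
$$
For large $L$, this is at most half of $\langle x^\dagger,\psi_M\rangle$.

In both cases $\|x^\dagger-u\|\gtrsim L^{-s}\sigma^s$. Fixing $L$ completes the proof. ∎

**Remark 2.** For $s=1$ and exact data, the best worst-case error has order $n^{-1/2}$ when the motion is oblique. For the other directions it is $O(n^{-1})$, by Theorem 4(a). For oblique motion and noisy data, the accuracy $O(\delta^{1/2})$ requires at least of order $\delta^{-2}$ pixels, although of order $\delta^{-1}$ pixels suffice to represent the image to that accuracy.

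## 6 Conclusion

For oblique motion blur, hypothesis (H1) is a real restriction. Under (D) it excludes even the image of a rectangle aligned with the motion. No choice of the iGKT parameters allows $f(n)$ to be replaced by the best approximation error, and Theorem 9 gives the best replacement for $0<s\le1$.

These results concern the discretization analyzed in [3, Section 2.1]. They do not conflict with the computed examples there, whose data are generated from pixel images and so contain no discretization error. We have not determined the rate for a rectangle when an oblique direction violates (D).

## A Appendix

Assumptions 1 are in force in Sections A.1–A.3. The sides of the rectangle are parallel to $v$ and $b$, so
$$
|\hat x^\dagger(\xi)|\lesssim\langle\xi\cdot b\rangle^{-1}\langle\tau(\xi)\rangle^{-1}\lesssim\langle\xi\rangle^{-1}. \tag{A.1}
$$

### A.1 An arithmetic estimate

Define
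$$
G(\lambda)=1+\sum_{q\in\mathbb Z\setminus\{0\}}d(q\vartheta)^{-2/3}\langle\lambda-q\rangle^{-4/3}.
$$
Note that $G(\lambda)\asymp G(\lambda')$ when $|\lambda-\lambda'|\le1$.

**Lemma A.1.** For $J\ge1$, we have $\sum_{|q|\le J}G(q)\lesssim J$. For $\kappa\in\{3/2,2\}$ and $\lambda\in\mathbb R$,
$$
\sum_{j\in\mathbb Z^2\setminus\{0\}}\langle n\tau(j)\rangle^{-\kappa}\varphi(\lambda b+j)^\kappa\lesssim n^{-\kappa}G(\lambda)^{3\kappa/2}. \tag{A.2}
$$

*Proof.* We first show that
$$
\sum_{1\le q\le J}d(q\vartheta)^{-2/3}\lesssim J. \tag{A.3}
$$
Suppose that $N$ points of $\mathbb R/\mathbb Z$ have mutual distances at least $\epsilon$ and distance at least $\epsilon/2$ from zero. Then the sum of $d^{-2/3}$ over these points is $O(\epsilon^{-2/3}N^{1/3})$.

Let $r\le J<r'$ be consecutive denominators of convergents of $\vartheta$. The best approximation property of convergents [8] gives $d(q\vartheta)\ge1/(2r)$ for $0<q<r$, and $d(q\vartheta)\ge d(r\vartheta)$ for $0<q<r'$.

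Divide the range of summation into at most $2J/r$ blocks of at most $r$ consecutive integers. From each block, remove the $q$ with the smallest $d(q\vartheta)$. The rest of the block contributes $O(r)$, by the observation above with $\epsilon=1/(2r)$. With $\epsilon=d(r\vartheta)\gtrsim r^{-3/2}$, the removed integers contribute $O(r(J/r)^{1/3})=O(J)$ in total. This proves (A.3).

Splitting the series for $G$ at $|q|=2J$ and using (A.3) on dyadic intervals, we obtain
$$
\sum_{|q|\le J}G(q)\lesssim J+J\sum_{q>2J}d(q\vartheta)^{-2/3}q^{-4/3}\lesssim J .
$$

In (A.2), the terms with $|\tau(j)|\ge1/2$ sum to $O(n^{-\kappa})$, because $\kappa>1$. Every other $j\ne0$ is determined by $q=-j_1\ne0$. It satisfies $|\tau(j)|=d(q\vartheta)$ and
$$
\lambda b+j=\big(\lambda-q,\ \vartheta(\lambda-q)+\tau(j)\big).
$$
Its term is therefore $\lesssim n^{-\kappa}\big(d(q\vartheta)^{-2/3}\langle\lambda-q\rangle^{-4/3}\big)^{3\kappa/2}$. Since $3\kappa/2\ge1$, summation over $q$ gives (A.2). ∎

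### A.2 Proof of Proposition 5

Put $J=c_0/(n\varepsilon^2)$, where $c_0\in(0,1]$ will be chosen small. Then $c_0n^{1/3}\le J\le c_0n^{1/2}$. Until $c_0$ is fixed, the constants do not depend on it, and $n$ is large in terms of it.

Let $[t_1,t_2]$ be the range of $b\cdot p$ on the rectangle. Choose $\psi$ to be positive at the midpoint of the side $b\cdot p=t_1$, with support disjoint from the line $b\cdot p=t_2$.

*Step 1: choice of frequencies.* Consider the $\lambda\in[J,2J]$ that satisfy
$$
d(\lambda)\ge1/20,\qquad d(\vartheta\lambda)\ge1/20,\qquad G(\lambda)\le C_1. \tag{A.4}
$$
Each of the first two conditions excludes a set of measure $J/10+O(1)$. By Lemma A.1, the third excludes a set of measure at most $J/10$ if $C_1$ is a large constant. A maximal $1/n$-separated subset $\mathcal G$ of the remaining set thus has $|\mathcal G|\asymp Jn$.

*Step 2: norm estimates.* We check the separation required in Lemma 2 for two points $n(\lambda b+j)$ and $n(\lambda'b+j')$. If $j=j'$ or $|j_1-j_1'|>J+1$, their first coordinates differ by at least one. Otherwise, (D) shows that their values of $\tau$ differ by $n|\tau(j-j')|\gtrsim nJ^{-3/2}\ge n^{1/4}$.

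Peetre's inequality and (A.2) with $\kappa=2$ give
$$
\Lambda(n\lambda b+\xi)\lesssim\langle\xi\rangle^6(J^{-4}+n^{-2})\lesssim J^{-4}\langle\xi\rangle^6,\qquad\lambda\in\mathcal G.
$$
By Lemma 2, every $w=\sum_{\lambda\in\mathcal G}c_\lambda w_\lambda$ with $|c_\lambda|=1$ satisfies
$$
\|Tw\|\lesssim J^{-2}(Jn)^{1/2},\qquad\|A_nw\|\lesssim J^{-4}(Jn)^{1/2}. \tag{A.5}
$$

*Step 3: correlation with the data.* Fix $\lambda\in\mathcal G$ and write $\zeta^j=\lambda b+j$. By (10), $\langle y,Tw_\lambda\rangle=\sum_jI_j$, where
$$
I_j=\int a(\xi+nj)\,\hat x^\dagger(n\zeta^j+\xi)\,\overline{\Phi(\zeta^j+\xi/n)\hat\psi(\xi)}\,d\xi .
$$
By (A.4), $|\zeta^j|\ge1/20$, and hence $|\zeta^j|^{-1}\lesssim\varphi(\zeta^j)^{1/2}$. Peetre's inequality and (A.1) give
$$
|I_j|\lesssim n^{-1}\langle n\tau(j)\rangle^{-2}\varphi(\zeta^j)^{3/2}.
$$
Thus (A.2) with $\kappa=3/2$ yields
$$
\sum_{j\ne0}|I_j|\lesssim n^{-5/2}. \tag{A.6}
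$$

For $j=0$, the bound $|\nabla\Phi|\lesssim\varphi$ and (A.1) give
$$
I_0=\overline{\Phi(\lambda b)}\,\langle x^\dagger,(A\psi)e_{n\lambda b}\rangle+O(n^{-2}J^{-3}).
$$
The inner product equals
$$
\int_{t_1}^{t_2}F(t)\exp(-2\pi\sqrt{-1}\,n\lambda t)\,dt,
$$
where $|b|F(t)$ is the integral of $A\psi$ over the section $b\cdot p=t$ of the rectangle. The function $F$ is smooth on $[t_1,t_2]$. Since $A$ averages along $v$ with a nonnegative weight, $F(t_1)>0$ and $F(t_2)=0$. Two integrations by parts show that the modulus of the integral is $F(t_1)/(2\pi n\lambda)+O((nJ)^{-2})$.

Also, $|\Phi(\lambda b)|\gtrsim J^{-2}$ by (A.4). Therefore
$$
|I_0|\gtrsim n^{-1}J^{-3}\ge c_0^{-3}n^{-5/2}.
$$
For small $c_0$ this dominates (A.6), and $|\langle y,Tw_\lambda\rangle|\gtrsim n^{-1}J^{-3}$.

*Step 4: summation.* Choose the $c_\lambda$ so that every $\langle y,T(c_\lambda w_\lambda)\rangle$ is positive. Then $\langle y,Tw\rangle\gtrsim J^{-2}$. Replace $w$ by its real part and divide by $\langle y,Tw\rangle$. By (A.5), the resulting function satisfies
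$$
\|Tw\|\lesssim(Jn)^{1/2}=c_0^{1/2}/\varepsilon,\qquad\|A_nw\|\lesssim n^{1/2}J^{-3/2}=c_0^{-3/2}n^2\varepsilon^3 .
$$
Fixing a sufficiently small $c_0$ proves the proposition. ∎

### A.3 Proof of Proposition 6

*Step 1: reduction to the plane.* Let $\|f\|_-^2=\int\langle\tau(\xi)\rangle^{-2}|\hat f(\xi)|^2d\xi$. Then $\|Kf\|\lesssim\|f\|_-$. By the inequalities of Peetre and Young, multiplication by a fixed function in $C_c^\infty$ is bounded in this norm.

It suffices to find a pixel function $u$ on the plane with
$$
\|x^\dagger-u\|_-^2+n^{-2}\|u\|^2\lesssim n^{-3/2}. \tag{A.7}
$$
Indeed, we may replace $u$ by its real part. Let $\chi\in C_c^\infty(\Omega)$ equal one on the rectangle. Then $(P_n\chi)u\in\mathcal X_n$ has the required properties, because
$$
x^\dagger-(P_n\chi)u=\chi(x^\dagger-u)+(\chi-P_n\chi)u,\qquad|\chi-P_n\chi|\lesssim1/n .
$$

*Step 2: the frequencies to be fitted.* Write $\xi=n\lambda b+(0,t)$, so that $\tau(\xi)=t$ and $d\xi=n\,d\lambda\,dt$. Let
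$$
D_0=\{|\lambda|\le\tfrac12,\ |t|\le n^{1/2}\},\qquad D_1=\{\tfrac12<|\lambda|\le n^{1/2},\ |t|\le n^{1/6}\}.
$$
The complement of $D_0\cup D_1$ is covered by the sets
$$
\{|t|>n^{1/2}\},\quad\{|\lambda|>\tfrac12,\ n^{1/6}<|t|\le n^{1/2}\},\quad\{|\lambda|>n^{1/2},\ |t|\le n^{1/2}\}.
$$
The integral of $\langle\xi\cdot b\rangle^{-2}\langle t\rangle^{-4}$ over each of them is $O(n^{-3/2})$. By (A.1) and the triangle inequality, it is enough to prove (A.7) for the functions $x_D$ defined by $\hat x_D=1_D\hat x^\dagger$, where $D=D_0$ or $D=D_1$.

Each $D$ is disjoint from its translates $D+nj$, $j\ne0$, up to null sets. This is clear for $D_0$. For $D_1$, an intersection would require $|j_1|\le2n^{1/2}$ and $n|\tau(j)|\le2n^{1/6}$, whereas (D) gives $n|\tau(j)|\gtrsim n^{1/4}$.

*Step 3: construction.* On $D$, define
$$
W(\xi)=|\Phi(\xi/n)|^{-2}\Big(n^{-2}+\sum_{j\ne0}\langle t+n\tau(j)\rangle^{-2}|\Phi(\xi/n+j)|^2\Big).
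$$
Let $D'\subset D$ be the set where $W\le\langle t\rangle^{-2}$. Define $u$ by letting $\tilde u$ be the periodization of $1_{D'}\hat x^\dagger/\Phi(\cdot/n)$. By the disjointness of the translates,
$$
\|x_D-u\|_-^2+n^{-2}\|u\|^2=\int_D\min\{\langle t\rangle^{-2},W\}\,|\hat x^\dagger|^2\,d\xi. \tag{A.8}
$$
Since $|t|\le n$ on $D$, Peetre's inequality and (A.2) give
$$
W(\xi)\lesssim n^{-2}\langle t\rangle^2G(\lambda)^3|\Phi(\xi/n)|^{-2}.
$$

*Step 4: the integral over $D_0$.* Here $G\lesssim1$ and $|\Phi(\xi/n)|\gtrsim1$. By (A.1), the integral (A.8) is
$$
\lesssim n^{-2}\int_{D_0}\langle\xi\cdot b\rangle^{-2}d\xi\lesssim n^{-3/2}.
$$

*Step 5: the integral over $D_1$.* We bound the minimum in (A.8) by $\langle t\rangle^{-13/9}W^{5/18}$ and use
$$
|\hat x^\dagger(\xi)|^2\lesssim(n\lambda)^{-2}\langle t\rangle^{-2},\qquad|\Phi(\xi/n)|\gtrsim\lambda^{-2}d(\lambda)\,d(\vartheta\lambda+t/n).
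$$
Up to a constant, (A.8) is then at most
$$
n^{-14/9}\sup_{|t|\le n^{1/6}}\int_{1/2<|\lambda|\le n^{1/2}}|\lambda|^{-8/9}G(\lambda)^{5/6}d(\lambda)^{-5/9}d(\vartheta\lambda+t/n)^{-5/9}\,d\lambda. \tag{A.9}
$$

Let $q$ be an integer with $0<|q|\le n^{1/2}+1$, and put $\gamma=q\vartheta+t/n$. Since $|t|/n\le n^{-5/6}$ and $d(q\vartheta)\gtrsim n^{-3/4}$, we have $d(\gamma)\ge d(q\vartheta)/2$. By scaling,
$$
\begin{aligned}
\int_{|\lambda-q|\le1/2}d(\lambda)^{-5/9}d(\vartheta\lambda+t/n)^{-5/9}d\lambda
&\le\sum_{k\in\mathbb Z,\,|\gamma-k|\le1}\int_{\mathbb R}|\mu|^{-5/9}|\vartheta\mu+\gamma-k|^{-5/9}d\mu\\
&\lesssim d(q\vartheta)^{-1/9}\le G(q)^{1/6}.
\end{aligned}
$$
Lemma A.1, applied on dyadic intervals, now bounds (A.9) by a constant times
$$
n^{-14/9}\sum_{0<|q|\le n^{1/2}+1}|q|^{-8/9}G(q)\lesssim n^{-14/9+1/18}=n^{-3/2}.
$$
This proves (A.7). ∎

### A.4 Proof of Theorem 4(a)

We follow the scheme of Natterer [10]. For each $x\in\mathcal X$, we construct $u\in\mathcal X_n$ with
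$$
\|u\|\lesssim\|x\|,\qquad\|Q_nT(x-u)\|\lesssim n^{-1}\|x\|. \tag{A.10}
$$
By (5), the projectors $T_n^{-1}Q_nT$ onto $\mathcal X_n$ are then uniformly bounded. Applying them to $x^\dagger-P_nx^\dagger$ proves the assertion.

*Horizontal or vertical motion.* We may assume that $v_1=0$. Let $z$ be obtained by averaging $x$, in the variable $p_1$ only, over the grid intervals. This averaging is an orthogonal projector that commutes with $K$ and fixes $\mathcal X_n$. Hence $Q_nT(x-z)=0$. Moreover, $z-P_nx=\partial_2F$ with $\|F\|\le\|x\|/n$. By (3), $u=P_nx$ satisfies (A.10).

*Diagonal motion.* After a reflection, $v_1=v_2$. Use the coordinates $c=p_1-p_2$ and $t=(p_1+p_2)/2$, in which $\partial_v=v_1\partial_t$ and $\Omega=\{|c|/2<t<1-|c|/2\}$.

Let $N_m(c)=\max\{1-|nc-m|,0\}$ for integers $|m|<n$. A pixel $\kappa$ on the $m$th diagonal has center $(m/n,t_\kappa)$ and is the set $\{|t-t_\kappa|<N_m(c)/(2n)\}$. Denote its indicator function by $\chi_\kappa$. The closed subspace
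$$
Z=\Big\{\sum_{|m|<n}z_m(t)N_m(c):z_m\in L^2(\mathbb R)\Big\}
$$
is invariant under $A$. Let $z=\sum_m z_mN_m$ be the orthogonal projection of $x$ onto $Z$.

We first estimate $Q_nK(x-z)$. Put $\chi_\kappa'=N_m(c)1_{\{|t-t_\kappa|<1/(2n)\}}\in Z$. On each line $c=\text{const}$, the function $\chi_\kappa-\chi_\kappa'$ has vanishing moments of orders zero and one. It is therefore the second $t$-derivative of a function that is bounded by $n^{-2}$ and supported in the support of $\chi_\kappa'$. These supports have bounded overlap.

Thus, for every $w\in\mathcal X_n$, there is $w'\in Z$ with $w-w'=\partial_t^2F$ and $\|F\|\lesssim n^{-2}\|w\|$. By (3) and Lemma 1(b),
$$
|\langle K(x-z),Tw\rangle|=|\langle x-z,A(w-w')\rangle|\lesssim n^{-2}\|x\|\|w\|\lesssim n^{-1}\|x\|\|Tw\|.
$$
Hence $\|Q_nK(x-z)\|\lesssim n^{-1}\|x\|$.

It remains to approximate $z$ by a pixel function. Let $r_m(t)=n\int x(c,t)N_m(c)\,dc$, so that $\sum_m\|r_m\|^2\lesssim n\|x\|^2$. We have
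$$
z_m=\sum_k\Gamma_{m,m+k}r_{m+k},
$$
where $\Gamma$ is the inverse of $\frac16\operatorname{tridiag}(1,4,1)$ and terms with $|m+k|\ge n$ are omitted. A Neumann series gives $|\Gamma_{m,m+k}|\le3\cdot2^{-|k|}$.

Fix $k$. Every point in the support of $r_{m+k}$ is within $\langle k\rangle/n$ of $t_\kappa$ for some pixel $\kappa$ of $\Omega$ on the $m$th diagonal. Split $\Gamma_{m,m+k}r_{m+k}=\sum_\kappa f_\kappa$ according to the nearest such $t_\kappa$. Summing over all pixels, the Cauchy-Schwarz inequality gives
$$
\sum_\kappa\|f_\kappa\|_{L^1}^2\lesssim\langle k\rangle4^{-|k|}\|x\|^2 .
$$
The left-hand side bounds $\|u^{(k)}\|^2$, where $u^{(k)}=\sum_\kappa n\big(\int f_\kappa\big)\chi_\kappa$.

Each function $f_\kappa N_m-n(\int f_\kappa)\chi_\kappa$ has integral zero on every line $c=\text{const}$. Its primitive in $t$ is bounded by $2\|f_\kappa\|_{L^1}$ and is supported in a box of area $O(\langle k\rangle n^{-2})$. These boxes overlap at most $O(\langle k\rangle)$ times. By (3),
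$$
\Big\|K\Big(\sum_m\Gamma_{m,m+k}r_{m+k}N_m-u^{(k)}\Big)\Big\|\lesssim\langle k\rangle^{3/2}2^{-|k|}n^{-1}\|x\|.
$$
Summation over $k$ shows that $u=\sum_ku^{(k)}$ satisfies $\|u\|\lesssim\|x\|$ and $\|K(z-u)\|\lesssim n^{-1}\|x\|$. This proves (A.10). ∎
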